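# A Short Proof of Pattern Convergence for Graphical SLOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Hejný, Bonaccolto, Kremer, Paterlini, Bogdan and Wallin on Graphical SLOPE identifies the limit law of the root-$n$ estimation error in fixed dimension, and asserts that the sparsity and clustering pattern of the error converges as well. We obtain both conclusions from one identity: with probability tending to one, the error solves the *limiting* optimization problem exactly, at a slightly perturbed score. The proof takes about a page, applies to every polyhedral penalty, and uses weaker moment and smoothness conditions. The pattern assertion needs a nondegeneracy hypothesis that is missing from the original statement, and we give a counterexample without it. For SLOPE, we show that failure is confined to weight vectors in finitely many hyperplanes, and that it never occurs in the elliptical models for GSLOPE and TSLOPE.

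## 1 Introduction

The precision matrix of a Gaussian vector determines its conditional independence graph. Graphical SLOPE estimates this matrix under a sorted $\ell_1$ penalty, which can delete edges and can give several edges exactly the same strength. The resulting zeros, signs, ties and ordering form a *pattern*. Arbitrarily small perturbations can change a pattern, so a limit law for an estimator does not by itself give a limit law for its pattern.

Both limit laws are stated in [3, Theorem 3.1] for the rescaled error $\widehat U_n=\sqrt n(\widehat\Theta_n-\Theta_0)$. The proof is delegated to [4], where the first law comes from empirical process theory and the second from a separate coupling and perturbation argument.

This paper has two contributions. The first is a direct proof. Let $T(z)$ be the solution of the limiting problem when the Gaussian score $W$ is replaced by $z$. Rearranging the optimality condition of the estimator gives
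$$
\mathbb P\big[\widehat U_n=T(Z_n)\big]\to1,\qquad Z_n\xrightarrow{d}W. \tag{1}
$$
The whole approximation error now sits in the argument of a fixed map $T$. This map is continuous, which gives the first law. Under $T$, the preimage of a pattern is a finite union of convex sets, which gives the second.

The second contribution concerns the hypotheses. In [3], the score covariance is only assumed to be finite. We prove convergence in distribution in that generality, but pattern convergence is then false, even for the Gaussian loss and bounded data. We prove it for all weights when the covariance is nonsingular, and for almost all SLOPE weights when the covariance is arbitrary. The elliptical applications in [3] need no added hypothesis.

### 1.1 Organization of the paper

Section 2 describes the earlier proofs and the ideas borrowed here. Section 3 states the main result (Theorem 3.1), its supplement for singular covariances (Proposition 3.3), the two applications and the counterexample. The proofs are in the Appendix. The main theorem is proved entirely in Appendix 5.1, which does not use the later subsections.

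## 2 Related literature

Fixed-dimensional limit laws for Lasso-type estimators go back to Knight and Fu [8]. Pattern convergence was established for least squares by Hejný, Wallin, Bogdan and Kos [5, Theorem 3.3]. They express a pattern event as the event that the score lies in a convex set depending on the sample, and then use Hausdorff convergence of these sets. The convex decomposition in Lemma 5.1 below is theirs. Identity (1) makes it available for nonquadratic losses, and removes the need for set convergence because the sets no longer move.

The closest work, and the only earlier proof for general losses that we know, is that of Hejný, Wallin and Bogdan [4, Section 3]. After consistency, it uses a stochastic Lipschitz bound on an empirical remainder process, a rate theorem, weak convergence of the criterion process, and the argmax theorem. For the pattern it adds a Skorokhod coupling, a relative-interior estimate for subgradients, and a comparison of the estimator with its projection onto a pattern space. We keep the standard consistency step and need none of the others. That paper also treats nonsmooth losses, which lie outside both [3] and the present paper.

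Treating a linearization error as a perturbation of the data is an old device for generalized equations; see Robinson [13] and King and Rockafellar [7]. Lu, Liu, Yin and Zhang [10] apply related methods to Lasso inference, and Quaini and Trojani [12] describe limits of penalized estimators through proximal maps. Identity (1) belongs to this line of work. Our observation is that, for a polyhedral penalty, it holds with the limiting map itself and therefore transfers the pattern.

Two further ideas enter the supplementary results. The treatment of singular covariances adapts the local constancy of Lasso active sets off finitely many hyperplanes, familiar from work on degrees of freedom [14]. Tightness for the $t$-loss uses its known geodesic convexity; see Dümbgen and Tyler [2].

## 3 Theoretical results

### 3.1 Precision estimation with a polyhedral penalty

Equip the space $\mathrm{Sym}(p)$ of symmetric matrices with $\langle A,A'\rangle=\operatorname{tr}(AA')$, and let $\mathrm{Sym}_+(p)$ be the open cone of positive definite matrices. Gradients are elements of $\mathrm{Sym}(p)$, while Hessians and covariances are operators on it. For i.i.d. copies $X^{(i)}$ of $X$ and a loss $\ell$, put
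$$
G_n(\Theta)=\frac1n\sum_{i=1}^n\ell(X^{(i)},\Theta),\qquad G(\Theta)=\mathbb E[\ell(X,\Theta)].
$$
Let $\widehat\Theta_n$ be any estimator that satisfies, with probability tending to one,
$$
\widehat\Theta_n\in\operatorname*{argmin}_{\Theta\in\mathrm{Sym}_+(p)}\big\{G_n(\Theta)+n^{-1/2}\operatorname{Pen}(\Theta)\big\}. \tag{2}
$$
The penalty is polyhedral, meaning that for some finite set $\mathcal V\subset\mathrm{Sym}(p)$,
$$
\operatorname{Pen}(\Theta)=\max_{V\in\mathcal V}\langle V,\Theta\rangle. \tag{3}
$$

The main example is SLOPE [1]. Let $m=p(p-1)/2$, and let $u=\operatorname{vec}_+(U)\in\mathbb R^m$ list the entries of $U$ below the diagonal. For weights $\lambda_1>\dots>\lambda_m>0$,
$$
\operatorname{Pen}(U)=\sum_{j=1}^m\lambda_j|u|_{(j)}=\max_P\,(P\lambda)^Tu,
$$
where $|u|_{(1)}\ge\dots\ge|u|_{(m)}$ and $P$ ranges over signed permutation matrices. The SLOPE pattern is $\mathbf{patt}(U)_j=\operatorname{rank}(|u|)_j\operatorname{sign}(u_j)$, with equal magnitudes receiving equal ranks. It carries the same information as the signs of the linear forms
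$$
\mathcal A=\{U\mapsto u_j\}_j\cup\{U\mapsto u_j\pm u_k\}_{j<k}.
$$
For a general penalty (3), the pattern of $U$ is the set of $V\in\mathcal V$ that attain $\operatorname{Pen}(U)$. In both cases the class $\mathcal K_{\mathfrak p}=\{U:\mathbf{patt}(U)=\mathfrak p\}$ is cut out by finitely many linear equations and strict inequalities. It is therefore a convex Borel set.

Throughout, $\ell(x,\Theta)$ is measurable in $x$ and continuous in $\Theta$, and $G$ has a unique minimizer $\Theta_0\in\mathrm{Sym}_+(p)$. Each $\ell(x,\cdot)$ is $C^2$ on a fixed open neighborhood $B$ of $\Theta_0$. The remaining conditions are:

- **(i)** $\sup_{\Theta\in B}\|\nabla^2\ell(X,\Theta)\|\le M(X)$ with $\mathbb E[M(X)]<\infty$.
- **(ii)** $C=\nabla^2G(\Theta_0)$ is positive definite.
- **(iii)** The score $\nabla\ell(X,\Theta_0)$ has mean zero and finite covariance $C_\triangle$.
- **(iv)** For each $\varepsilon>0$, some compact $K\subset\mathrm{Sym}_+(p)$ has $\liminf_n\mathbb P[\widehat\Theta_n\in K]\ge1-\varepsilon$.
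- **(v)** On each compact subset of $\mathrm{Sym}_+(p)$, $|\ell(X,\cdot)|$ has an integrable envelope.

By (i), (iii) and dominated convergence, $G$ can be differentiated twice under the expectation near $\Theta_0$.

**Theorem 3.1.** *Assume (i)–(v), and let $W\sim\mathcal N(0,C_\triangle)$.*

*(a) The error $\widehat U_n=\sqrt n(\widehat\Theta_n-\Theta_0)$ converges in distribution to*
$$
\widehat U=\operatorname*{argmin}_{U\in\mathrm{Sym}(p)}\Big\{\tfrac12\langle U,CU\rangle-\langle W,U\rangle+\operatorname{Pen}'(\Theta_0;U)\Big\}, \tag{4}
$$
*where $\operatorname{Pen}'$ is the one-sided directional derivative.*

*(b) If $C_\triangle$ is nonsingular on $\mathrm{Sym}(p)$, then $\mathbb P[\widehat U_n\in\mathcal K]\to\mathbb P[\widehat U\in\mathcal K]$ for every convex Borel set $\mathcal K$. In particular,*
$$
\mathbb P\big[\mathbf{patt}(\widehat U_n)=\mathfrak p\big]\to\mathbb P\big[\mathbf{patt}(\widehat U)=\mathfrak p\big]\quad\text{for every pattern }\mathfrak p. \tag{5}
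$$

**Remark 3.2.** The statement in [3] also requires $\mathbb E[M(X)^2]<\infty$ and $G\in C^3(B)$. Neither is needed here. Continuity of the loss is a standing assumption of [4, Section 1.2], from which [3] takes the theorem. The only added hypothesis is the nonsingularity in (b), and Example 3.5 shows that it cannot simply be deleted.

For SLOPE, most of (5) survives when $C_\triangle$ is singular.

**Proposition 3.3.** *Let $\operatorname{Pen}$ be the SLOPE penalty and assume (i)–(v), with $C_\triangle$ arbitrary. Then (5) holds in each of the following cases:*

*(a) $\operatorname{vec}_+(C^{-1}W)$ has a nonsingular covariance matrix;*

*(b) $\lambda$ avoids a certain finite union of hyperplanes in $\mathbb R^m$, determined by $C$ and $\Theta_0$.*

### 3.2 SLOPE with the Gaussian loss (GSLOPE)

In this subsection and the next, the penalty is SLOPE and $\Sigma=\Theta_0^{-1}$. We call $X$ elliptical if $X=\Sigma^{1/2}\omega R$, where $\omega$ is uniform on the unit sphere and independent of $R\ge0$. The Gaussian loss is
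$$
\ell(x,\Theta)=-\tfrac12\log\det\Theta+\tfrac12x^T\Theta x.
$$

**Corollary 3.4.** *Suppose that $\mathbb E\|X\|^4<\infty$ and that $\Sigma=\mathbb E[XX^T]$ is nonsingular. Then (i)–(v) hold and $\widehat U_n\xrightarrow{d}\widehat U$, where, in vectorized form,*
$$
C=\tfrac12\Sigma\otimes\Sigma,\qquad C_\triangle=\tfrac14\operatorname{Cov}(\operatorname{vec}(XX^T)).
$$
*If $X$ is also elliptical, then (5) holds for every $\lambda$.*

The next example contradicts the pattern assertions of [3, Theorems 3.1 and 3.2] as printed.

**Example 3.5** (Singular score covariance). Let $p=3$ and $\lambda=(13,9,8)$. With independent uniform signs $\xi_1,\xi_2,\xi_3$, define
$$
Y_1=\sqrt2\,\xi_1+\sqrt3\,\xi_2,\qquad Y_2=\sqrt2\,\xi_1-\sqrt3\,\xi_2,\qquad Y_3=\tfrac5{\sqrt8}\,\xi_1+\tfrac1{\sqrt{12}}\,\xi_2+\sqrt{\tfrac{43}{24}}\,\xi_3,
$$
and set
$$
\Theta_0=\mathbb E[YY^T]=\begin{pmatrix}5&-1&3\\-1&5&2\\3&2&5\end{pmatrix},\qquad X=\Theta_0^{-1}Y.
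$$
Then $X$ is bounded and centered with covariance $\Theta_0^{-1}$, and all hypotheses of [3] hold for the Gaussian loss. Nevertheless, as shown in Appendix 5.2,
$$
\mathbb P\big[\widehat U_{12}=0\big]=1\qquad\text{and}\qquad\mathbb P\big[(\widehat U_n)_{12}=0\big]\to0.
$$
Since the pattern determines which off-diagonal entries vanish, (5) fails.

### 3.3 SLOPE with the $t$-loss (TSLOPE)

For $\nu>0$, the $t$-loss is
$$
\ell(x,\Theta)=-\tfrac12\log\det\Theta+\tfrac{\nu+p}2\log(\nu+x^T\Theta x).
$$

**Corollary 3.6.** *Let $X$ be elliptical with $\mathbb E[R^2/(\nu+R^2)]=p/(\nu+p)$ and $\mathbb E\log(1+R^2)<\infty$. Then $\widehat U_n\xrightarrow{d}\widehat U$, and (5) holds for every $\lambda$.*

This recovers both limits in [3, Theorem 3.8]. It includes the case of constant $R$, in which $C_\triangle$ is singular.

## 4 Conclusion

Near $\Theta_0$, the increment of a polyhedral penalty equals its directional derivative. The only approximation in the problem therefore comes from the loss, and it can be absorbed into the score. Convergence of the error and of its pattern then both follow from the continuous mapping and portmanteau theorems. The argument also shows why nondegeneracy matters: the limiting score must avoid the boundaries at which the pattern changes.

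## 5 Appendix

### 5.1 Proof of the Main Theorem

Besides the central limit theorem and basic facts on weak convergence in finite dimension, we use three standard results.

- **Uniform law of large numbers** [11, Lemma 2.4]. If $\psi(x,\cdot)$ is continuous on a compact set and has an integrable envelope there, then $\mathbb E[\psi(X,\cdot)]$ is continuous, and the sample means converge to it uniformly in probability.
- **Subgradients** [6, Chapter D]. The subdifferential of a maximum of finitely many linear forms is the convex hull of the forms attaining the maximum. At a local minimizer of $F+f$, with $F$ differentiable and $f$ convex, $-\nabla F\in\partial f$.
- **Boundaries** [9]. The boundary of a convex set in a Euclidean space has Lebesgue measure zero.

Let $\mathcal V_0$ consist of the $V\in\mathcal V$ that attain the maximum in (3) at $\Theta_0$, and put $h(U)=\max_{V\in\mathcal V_0}\langle V,U\rangle$. The other elements of $\mathcal V$ stay below the maximum near $\Theta_0$. Hence, near $\Theta_0$,
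$$
\operatorname{Pen}(\Theta)=\operatorname{Pen}(\Theta_0)+h(\Theta-\Theta_0), \tag{6}
$$
and so $h=\operatorname{Pen}'(\Theta_0;\cdot)$. The subdifferential
$$
\partial h(U)=\operatorname{conv}\{V\in\mathcal V_0:\langle V,U\rangle=h(U)\}
$$
is bounded uniformly in $U$, and is unchanged when $U$ is multiplied by a positive number.

For $z\in\mathrm{Sym}(p)$, let $T(z)$ be the unique minimizer of the strongly convex function $\frac12\langle U,CU\rangle-\langle z,U\rangle+h(U)$. Then $\widehat U=T(W)$, and
$$
U=T(z)\iff z-CU\in\partial h(U). \tag{7}
$$

**Lemma 5.1.** *The map $T$ is continuous. For every convex $\mathcal K$, the boundary of $T^{-1}(\mathcal K)$ has Lebesgue measure zero.*

*Proof.* Let $U=T(z)$ and $U'=T(z')$. Adding the two subgradient inequalities from (7) gives
$$
\langle U-U',C(U-U')\rangle\le\langle z-z',U-U'\rangle,
$$
so $T$ is Lipschitz. For nonempty $I\subset\mathcal V_0$, let
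$$
\mathcal K_I=\{U\in\mathcal K:\langle V-V',U\rangle\ge0\text{ for all }V\in I,\ V'\in\mathcal V_0\}.
$$
This is the convex part of $\mathcal K$ on which every element of $I$ attains $h$. By (7),
$$
T^{-1}(\mathcal K)=\bigcup_I\big(C\mathcal K_I+\operatorname{conv}I\big).
$$
This is a finite union of convex sets, and its boundary lies in the union of their boundaries. ∎

*Proof of Theorem 3.1.* Replace $B$ by a small open ball centered at $\Theta_0$, so that (6), the $C^2$ property and (i) hold on its closure.

**Step 1** (Consistency). Take $K$ from (iv) and add $\Theta_0$ to it. By (v) and the uniform law, $G$ is continuous on $K$ and
$$
\eta_n=\sup_K\big|G_n+n^{-1/2}\operatorname{Pen}-G\big|\xrightarrow{p}0.
$$
If (2) holds and $\widehat\Theta_n\in K$, then $G(\widehat\Theta_n)\le G(\Theta_0)+2\eta_n$. On the part of $K$ outside any open neighborhood of $\Theta_0$, the function $G-G(\Theta_0)$ has a positive lower bound. Since $\varepsilon$ in (iv) is arbitrary, $\widehat\Theta_n\xrightarrow{p}\Theta_0$.

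**Step 2** (The exact identity). Let $E_n$ be the event that (2) holds and $\widehat\Theta_n\in B$, so that $\mathbb P[E_n]\to1$. Define
$$
W_n=-\sqrt n\,\nabla G_n(\Theta_0),\qquad C_n=\int_0^1\nabla^2G_n\big(\Theta_0+t(\widehat\Theta_n-\Theta_0)\big)\,dt,
$$
with $C_n=C$ off $E_n$. By (iii) and the central limit theorem, $W_n\xrightarrow{d}W$. By (i), the uniform law for the Hessian and Step 1, $C_n\xrightarrow{p}C$.

On $E_n$, the first-order condition for (2), together with (6), reads
$$
W_n-C_n\widehat U_n=-\sqrt n\,\nabla G_n(\widehat\Theta_n)\in\partial h(\widehat\Theta_n-\Theta_0)=\partial h(\widehat U_n). \tag{8}
$$
Since $\partial h$ is uniformly bounded, $C_n\widehat U_n=O_p(1)$. Since $C$ is invertible, $\widehat U_n=O_p(1)$. By Slutsky's lemma,
$$
Z_n:=W_n+(C-C_n)\widehat U_n\xrightarrow{d}W.
$$
Now (8) says that $Z_n-C\widehat U_n\in\partial h(\widehat U_n)$. By (7), $\widehat U_n=T(Z_n)$ on $E_n$. This proves (1).

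**Step 3** (The two limits). Part (a) follows from (1) and the continuity of $T$. In part (b), $W$ has a density, so by Lemma 5.1 it almost surely avoids the boundary of the Borel set $T^{-1}(\mathcal K)$. By (1) and the portmanteau theorem,
$$
\mathbb P[\widehat U_n\in\mathcal K]=\mathbb P[Z_n\in T^{-1}(\mathcal K)]+o(1)\longrightarrow\mathbb P[W\in T^{-1}(\mathcal K)]=\mathbb P[\widehat U\in\mathcal K].
$$
Taking $\mathcal K=\mathcal K_{\mathfrak p}$ gives (5). ∎

**Remark 5.2.** The penalties in [4] may contain an additional differentiable convex term $g$, which does not enter the pattern. The same proof applies with $W_n-\nabla g(\widehat\Theta_n)$ in place of $W_n$. Its limit is $W-\nabla g(\Theta_0)$, and $T(W-\nabla g(\Theta_0))$ solves (4) for the penalty $\operatorname{Pen}+g$.

### 5.2 Proofs for a Singular Score Covariance

*Proof of Proposition 3.3.* Identity (1) was proved for arbitrary $C_\triangle$. By the continuous mapping theorem, it suffices to show that $\mathbf{patt}\circ T$ is almost surely constant in a neighborhood of $W$.

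**Step 1** (Affine pieces). Fix a pattern $\mathfrak p$, and write $\theta=\operatorname{vec}_+(\Theta_0)$. For $U\in\mathcal K_{\mathfrak p}$ and small $t>0$, we have $|\theta_j+tu_j|=|\theta_j|+ts_ju_j$, where $s_j$ is the sign of the first nonzero number among $\theta_j,u_j,1$. These signs, and the ordering of these magnitudes, depend only on $\theta$ and $\mathfrak p$. Hence
$$
h(U)=(P_{\mathfrak p}\lambda)^T\operatorname{vec}_+(U)\qquad(U\in\mathcal K_{\mathfrak p})
$$
for a signed permutation matrix $P_{\mathfrak p}$ that does not depend on $\lambda$.

Let $S_{\mathfrak p}$ be the common kernel of the forms in $\mathcal A$ that vanish on $\mathcal K_{\mathfrak p}$. This subspace contains all diagonal matrices, and $\mathcal K_{\mathfrak p}$ is open in it. For $a\in\mathcal A$, define $H=H_{a,\mathfrak p}\in S_{\mathfrak p}$ by
$$
\langle H,CU\rangle=a(U)\qquad(U\in S_{\mathfrak p}). \tag{9}
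$$
If $T(z)\in\mathcal K_{\mathfrak p}$, the objective defining $T(z)$ has zero derivative at $T(z)$ in the direction $H$. That is,
$$
a(T(z))=\langle H,z\rangle-(P_{\mathfrak p}\lambda)^T\operatorname{vec}_+(H). \tag{10}
$$

**Step 2** (Discontinuities). Suppose that $\mathbf{patt}\circ T$ is not constant near $z$. There are finitely many patterns, so we can choose $z_k\to z$ with all $T(z_k)$ in one class $\mathcal K_{\mathfrak p}$ that does not contain $T(z)$. Some $a\in\mathcal A$ has different signs on $\mathcal K_{\mathfrak p}$ and at $T(z)$. Continuity of $T$ forces $a(T(z))=0$ and $a(T(z_k))\ne0$, so $H\neq0$. Applying (10) at $z_k$ and passing to the limit gives
$$
\langle H,z\rangle=(P_{\mathfrak p}\lambda)^T\operatorname{vec}_+(H),\qquad H=H_{a,\mathfrak p}\ne0. \tag{11}
$$
Thus all discontinuities lie in finitely many affine hyperplanes.

**Step 3** (The hyperplanes have probability zero). The variable $\langle H,W\rangle$ is centered Gaussian. So $W$ satisfies (11) with positive probability only if both $\operatorname{Var}\langle H,W\rangle$ and the right side of (11) vanish.

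The form $a$ vanishes on diagonal matrices, so by (9) the nonzero matrix $CH$ has zero diagonal. Hence $\langle H,W\rangle=\langle CH,C^{-1}W\rangle$ is a nontrivial linear combination of the entries of $\operatorname{vec}_+(C^{-1}W)$. In case (a), its variance is positive.

Moreover, $a(H)=\langle H,CH\rangle>0$, so $\operatorname{vec}_+(H)\neq0$. The right side of (11) therefore vanishes only for $\lambda$ in a hyperplane. The union of these hyperplanes over all pairs $(a,\mathfrak p)$ with $H\ne0$ is the set in case (b). ∎

*Verification of Example 3.5.* Conditions (i)–(v) hold by Corollary 3.4. The stronger versions in [3] also hold, since the Hessian does not depend on $x$ and $G$ is smooth. Near $\Theta_0$ the penalty is linear:
$$
\operatorname{Pen}(\Theta)=\tfrac12\langle\Lambda,\Theta\rangle,\qquad\Lambda=\begin{pmatrix}0&-8&13\\-8&0&9\\13&9&0\end{pmatrix}.
$$
Let $S_n=n^{-1}\sum_iX^{(i)}X^{(i)T}$ and $D_n=\Lambda+\sqrt n(S_n-\Sigma)$, so that $D_n\xrightarrow{d}D=\Lambda-2W$. With probability tending to one, the first-order condition is $\widehat\Theta_n^{-1}=\Sigma+n^{-1/2}D_n$. The resolvent identity then gives
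$$
\widehat U_n=-\Theta_0D_n\Theta_0+n^{-1/2}\,\Theta_0D_n\widehat\Theta_nD_n\Theta_0. \tag{12}
$$
Direct multiplication gives
$$
\Lambda\Theta_0e_1=(47,-13,56)^T,\qquad\Theta_0\Lambda\Theta_0e_2=(0,208,170)^T.
$$
In particular, $(\Theta_0\Lambda\Theta_0)_{12}=0$. Also $Y_1Y_2=-1$ identically, so $(\Theta_0(S_n-\Sigma)\Theta_0)_{12}=0$. The first term of (12) thus has zero $(1,2)$ entry. It follows that $\widehat U_{12}=0$ almost surely, and that
$$
\sqrt n\,(\widehat U_n)_{12}\xrightarrow{d}(\Theta_0D\Theta_0D\Theta_0)_{12}.
$$
This limit is a polynomial in $W$, whose value at $W=0$ is $-13\cdot208+56\cdot170=6816$. It is therefore a nonzero polynomial on the linear subspace supporting $W$, and vanishes with probability zero. By the portmanteau theorem, $\mathbb P[(\widehat U_n)_{12}=0]\to0$. ∎

### 5.3 Proofs for the Gaussian Loss and the $t$-Loss

*Proof of Corollaries 3.4 and 3.6.* Both losses have the form $-\frac12\log\det\Theta+\frac12\rho(x^T\Theta x)$, with $\rho(s)=s$ or $\rho(s)=(\nu+p)\log(\nu+s)$. Their derivatives are
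$$
\nabla\ell=\tfrac12\big(\rho'(x^T\Theta x)\,xx^T-\Theta^{-1}\big),\qquad(\nabla^2\ell)\,U=\tfrac12\big(\Theta^{-1}U\Theta^{-1}+\rho''(x^T\Theta x)\,(x^TUx)\,xx^T\big).
$$

**Conditions (i) and (v).** On compact subsets of $\mathrm{Sym}_+(p)$, the Hessian is bounded uniformly in $x$, because $s^2\rho''(s)$ is bounded and $\|x\|^2\le\|\Theta^{-1}\|\,x^T\Theta x$. On such sets, $|\ell|$ is at most a constant times $1+\|x\|^2$ for the Gaussian loss, and a constant times $1+\log(1+\|x\|^2)$ for the $t$-loss. These envelopes are integrable by assumption.

**Conditions (ii) and (iii).** For the Gaussian loss, the score is $\frac12(XX^T-\Sigma)$ and $CU=\frac12\Sigma U\Sigma$. This gives both conditions and the stated formulas.

For elliptical data and either loss, put $w=R^2\rho'(R^2)$ and $\kappa=-\mathbb E[R^4\rho''(R^2)]$. The hypotheses give $\mathbb E[w]=p$. For the Gaussian loss $\kappa=0$, and for the $t$-loss $0\le\kappa=\mathbb E[wR^2/(\nu+R^2)]<p$. With $A=\Sigma^{1/2}U\Sigma^{1/2}$,
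$$
\langle U,\nabla\ell(X,\Theta_0)\rangle=\tfrac12\big(w\,\omega^TA\omega-\operatorname{tr}A\big),\qquad CU=\tfrac12\Sigma^{1/2}\big(A-\kappa\,\mathbb E[(\omega^TA\omega)\,\omega\omega^T]\big)\Sigma^{1/2}. \tag{13}
$$
Since $\mathbb E[\omega\omega^T]=I/p$, the score is centered, and for the $t$-loss it is bounded. Since $(\omega^TA\omega)^2\le\omega^TA^2\omega$, we get $\langle U,CU\rangle\ge\frac12(1-\kappa/p)\operatorname{tr}(A^2)$. So $C$ is positive definite.

**Condition (iv) and uniqueness of $\Theta_0$.** Parametrize $\mathrm{Sym}_+(p)$ by $\Theta(Q)=\Theta_0^{1/2}e^Q\Theta_0^{1/2}$, with $Q\in\mathrm{Sym}(p)$. Along a ray, $\log\det\Theta(tQ)$ is affine in $t$, and $x^T\Theta(tQ)x=\sum_jc_je^{tq_j}$ with $c_j\ge0$. Sums of exponentials are convex and log-convex, so both losses are convex in $t$.

Because $\nabla G(\Theta_0)=0$ and $C$ is positive definite, every sufficiently small $\delta>0$ admits an $\eta>0$ such that, for all $\|Q\|=\delta$,
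$$
G(\Theta(Q))\ge G(\Theta_0)+2\eta.
$$
By the uniform law, with probability tending to one, $G_n(\Theta(Q))\ge G_n(\Theta_0)+\eta$ on the same sphere. Convexity along rays extends both inequalities to all $\|Q\|\ge\delta$.

Since $\delta$ can be arbitrarily small, the first inequality shows that $\Theta_0$ is the unique minimizer of $G$. Since $\operatorname{Pen}\ge0$ and eventually $n^{-1/2}\operatorname{Pen}(\Theta_0)<\eta$, the second shows that minimizers in (2) exist and all lie in the compact set $\{\Theta(Q):\|Q\|\le\delta\}$. This proves (iv), so Theorem 3.1(a) applies.

**Patterns for elliptical data.** We check Proposition 3.3(a). Suppose that $N\in\mathrm{Sym}(p)$ has zero diagonal and $\operatorname{Var}\langle N,C^{-1}W\rangle=0$. Apply (13) with $U=C^{-1}N$. The score has the same covariance as $W$, so $w\,\omega^TA\omega=\operatorname{tr}A$ almost surely. Averaging over $R$ shows that $\omega^TA\omega$ is constant on the sphere, and hence $A=cI$ for some $c$. The second formula in (13) then gives $N=\frac c2(1-\kappa/p)\Sigma$. The diagonal of $\Sigma$ is positive, so $c=0$ and $N=0$. Thus $\operatorname{vec}_+(C^{-1}W)$ has nonsingular covariance, and (5) holds for every $\lambda$. ∎
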